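\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{Diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Guta}{Gu\c{t}\u{a}}

\begin{document}

\title{Global asymptotic normality for completely unknown quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kahn and \Guta{} proved that $n$ copies of a $d$-dimensional state $\rho$ can be converted into a Gaussian state and back, provided that $\rho$ lies in a shrinking neighbourhood of a known faithful state with simple spectrum. We remove the localisation. On the set of all states whose non-zero eigenvalues are at least $\delta$, of any rank and with any multiplicities, one pair of channels converts between $\rho^{\otimes n}$ and an explicit Gaussian state of $d^2$ oscillators with mean $\sqrt{n\rho}$. The error is $O(d^2(n\delta)^{-1/4})$. If the number of oscillators tends to infinity, however slowly, a Gaussian approximation holds uniformly over the entire state space.

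These conditions are sharp: an asymptotically equivalent Gaussian model with $m_n\geq d^2$ oscillators exists if and only if $m_n+n\delta_n\to\infty$. We also show that a global approximation with a fixed number of oscillators must have a state dependent covariance and, for a topological reason, unbounded entropy. The local theorem follows as a corollary.
\end{abstract}

\tableofcontents

\section{Introduction}

Much of quantum statistics is concerned with $n$ systems prepared independently in the same unknown state \cite{Holevo}. In the classical theory, large samples are studied by trading them for a single Gaussian observation which carries the same information \cite{LeCam}. The quantum form of this principle, \emph{local asymptotic normality} (LAN), was established for qubits in \cite{GK,GJK} and for $d$-dimensional systems by Kahn and \Guta{} \cite{KG}. Its applications range from optimal estimation \cite{GJK,YCH} to optimal cloning \cite{FW}.

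Let us recall the result of \cite{KG}. Fix $\rho_0=\diag(\mu_1,\dots,\mu_d)$ with $\mu_1>\dots>\mu_d>0$. The nearby states are labelled by $\theta=(u,\zeta)\in\R^{d-1}\times\C^{d(d-1)/2}$ through
\begin{equation}\label{eq.chart}
\rho_\theta=U(\zeta)\diag(\mu_i+u_i)\,U(\zeta)^*,\qquad
U(\zeta)=\exp\sum_{i<j}\frac{\zeta_{ij}E_{ji}-\bar\zeta_{ij}E_{ij}}{\sqrt{\mu_i-\mu_j}},
\end{equation}
where $u_d=-\sum_{i<d}u_i$ and $E_{ij}$ are the matrix units. Let $V_\mu$ be the upper left $(d-1)\times(d-1)$ block of $\diag(\mu)-\mu\mu^T$. Let $\tau_\beta^z$ be the thermal state of an oscillator at inverse temperature $\beta$, displaced by $z$. Up to the normalisation of $\zeta$, the limit model is
\begin{equation}\label{eq.locallimit}
\Gamma^\theta=N(u,V_\mu)\otimes\bigotimes_{i<j}\tau_{\beta_{ij}}^{\zeta_{ij}},\qquad \beta_{ij}=\ln(\mu_i/\mu_j).
\end{equation}

\begin{thm}[\cite{KG}]\label{th.kg}
Let $\gamma<1/4$ and $\gamma'<1/9$. There are channels mapping $\rho_{\theta/\sqrt n}^{\otimes n}$ to $\Gamma^\theta$, and back, with trace norm error $O(n^{-\epsilon})$ for some $\epsilon>0$, uniformly over $\|u\|\leq n^\gamma$ and $\|\zeta\|\leq n^{\gamma'}$.
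\end{thm}

Later work treated general parametrisations \cite{YCH}, pure states in infinite dimension \cite{BGN}, low rank states \cite{LN}, and unitary models of arbitrary rank and degeneracy \cite{YT}. There are also weak versions which do not provide channels \cite{GJ,YFG}. All these results are local: the approximation is built around a known state and holds on a set which shrinks to it. Classical statistics has \emph{global} approximations as well \cite{LeCam,Nussbaum,Carter}, and the purpose of this paper is to find the quantum one.

The answer is easiest to describe for faithful states. Attach one oscillator to each entry of a $d\times d$ matrix, so that coherent states $\Omega(M)$ are labelled by matrices $M$. Let $Z$ be a matrix of independent standard complex normal variables, and put
\begin{equation}\label{eq.intro}
\Phi^\rho_{n,t}=\E\,\Omega\big(\sqrt{n\rho}+\sqrt{t}\,\sqrt\rho\,K\big),
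\qquad\text{where}\quad \sqrt\rho\,K+K\sqrt\rho=Z-Z^* .
\end{equation}
This is a Gaussian state, and no reference point appears in it. Our main result, Theorem \ref{main}, shows that for $t=(n\delta)^{1/4}$ it can be converted into $\rho^{\otimes n}$, and back, with error $O(d^2(n\delta)^{-1/4})$. The same two channels work for every $\rho\geq\delta\mathbf 1$, and also for singular states whose non-zero eigenvalues are at least $\delta$. The theorem further shows that the range $n\delta\to\infty$ cannot be enlarged by any Gaussian model with a bounded number of oscillators, and that the restriction disappears as soon as this number diverges. We do not claim that our rates of convergence are optimal.

The construction rests on four facts:
\begin{itemize}
\item if $n$ is replaced by a Poisson number, the model is exactly equivalent to $\E\,\Omega(\sqrt{n\rho}\,U)$, with $U$ a Haar random unitary;
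\item the matrix $\sqrt{n\rho}\,U$ can be measured with accuracy $\sqrt t$ at the price of a disturbance of order $1/t$, and the outcome can be used to undo most of $U$;
\item what remains is spread over a patch of size $\sqrt t$ on the orbit $\sqrt{n\rho}\,U(d)$, and for $t\ll\sqrt{n\delta}$ this patch may be replaced by its tangent space, which gives \eqref{eq.intro};
\item the small eigenvalues, for which the orbit is too curved, can be moved to extra oscillators and stored in their temperatures.
\end{itemize}

The first item uses the random purification channel of Tang, Wright and Zhandry \cite{TWZ}, in the form given by Girardi, Mele and Lami \cite{GML}. It was applied to tomography in \cite{PSTW}. Our way of adjusting the sample size is a version of the `purify, clone, trace' scheme, see \cite{FGSS,JSO} and the references in \cite{FW}. Poisson mixtures of tensor powers, and their relation to weak thermal light spread over very many modes, are discussed by Tsang \cite{Tsang}. The last item builds on that relation, with a number of modes which is not tied to $n$.

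Unlike \eqref{eq.locallimit}, the state \eqref{eq.intro} has a covariance which depends on $\rho$ and a noise level $t$ which diverges. Theorem \ref{th.nogo} shows that both features are forced. The second comes from the Berry phase of a sphere of states, which Gaussian states of bounded entropy cannot reproduce. The topological triviality of bosonic Gaussian states was observed in another setting in \cite{MFU}.

Sections \ref{sec.exp} and \ref{sec.classical} give the statistical background. In section \ref{sec.quantum} we define the Gaussian models and state the results. The channels are constructed in section \ref{sec.channels}. Section \ref{sec.steps} reduces the main theorem to three lemmas. These are proved in section \ref{sec.technical}, together with the remaining statements.

\section{Quantum experiments and the Le Cam distance}\label{sec.exp}

An \emph{experiment} is a family of states $\mathcal Q=\{\sigma_\theta:\theta\in\Theta\}$, and a \emph{channel} is a completely positive trace preserving map. If $\mathcal R=\{\omega_\theta:\theta\in\Theta\}$ is a second experiment, the Le Cam distance is
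\[
\Delta(\mathcal Q,\mathcal R)=\max\Big\{\inf_T\sup_\theta\|T(\sigma_\theta)-\omega_\theta\|_1,\ \inf_S\sup_\theta\|S(\omega_\theta)-\sigma_\theta\|_1\Big\},
\]
where the channels $T,S$ do not depend on $\theta$. Two sequences of experiments are \emph{asymptotically equivalent} if their distance tends to zero. For losses with values in $[0,1]$, every risk function achievable in one experiment is achievable in the other up to $\Delta$, cf.\ \cite{KG}.

For the converse results we need a quantity which is nearly the same for nearby experiments. For $0<s<1$ let $Q_s(\sigma,\sigma')=\Tr(\sigma^s\sigma'^{\,1-s})$.

\begin{lem}\label{l.Qs}
If the pairs $(\sigma,\sigma')$ and $(\omega,\omega')$ are at Le Cam distance $\epsilon$, then
$|Q_s(\sigma,\sigma')-Q_s(\omega,\omega')|\leq\epsilon^s+\epsilon^{1-s}$.
\end{lem}

\begin{proof}
Applying a channel to both arguments does not decrease $Q_s$ \cite{Petz85}. By H\"older's inequality and the bound $\|\sigma^s-\omega^s\|_{1/s}\leq\|\sigma-\omega\|_1^s$ \cite{Ando}, moving both arguments by at most $\epsilon$ in trace norm changes $Q_s$ by at most $\epsilon^s+\epsilon^{1-s}$. Apply these facts in both directions.
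\end{proof}

\section{Global asymptotic normality in statistics}\label{sec.classical}

The following example is not used in the proofs, but it explains the form of our model. Consider $n$ draws from a distribution $p=(p_1,\dots,p_d)$. If the number of draws is made Poisson with mean $n$, the counts become independent Poisson variables with means $np_i$. When these means are large, the square roots of the counts are nearly normal with variance $1/4$. Indeed, for $p$ bounded away from the boundary of the simplex, the multinomial experiment is asymptotically equivalent to
\[
N\big(\sqrt{np},\tfrac14\mathbf 1\big),
\]
without any localisation \cite{Carter}. Nussbaum's theorem on density estimation \cite{Nussbaum} is the infinite dimensional counterpart.

One might guess that the quantum analogue is the coherent state $\Omega(\sqrt{n\rho})$. Theorem \ref{th.nogo} rules this out. The point is that $\rho=MM^*$ has many solutions $M=\sqrt\rho\,U$, and $\rho^{\otimes n}$ does not single out the positive one. The noise in \eqref{eq.intro} blurs this choice.

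\section{Global asymptotic normality in quantum statistics}\label{sec.quantum}

Throughout, $d\geq2$ and $C$ denotes an absolute constant which may change from line to line. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The Hilbert space of complex $d\times l$ matrices is $M_{d,l}$, and $M_d=M_{d,d}$.

\subsection{The model of $n$ identical systems}

For a set $\Theta$ of density matrices on $\C^d$ let $\mathcal Q_n(\Theta)=\{\rho^{\otimes n}:\rho\in\Theta\}$. The parameter is the state itself. For $0\leq\delta\leq1$ we put
\[
\Theta_\delta=\{\rho:\ \rho\text{ has no eigenvalue in the open interval }(0,\delta)\}.
\]
Ranks and multiplicities are unrestricted, and $\Theta_0$ is the whole state space.

\subsection{Coherent states and Gaussian states}

We refer to \cite{Holevo,Weedbrook} for the facts in this subsection. The symmetric Fock space over an $m$-dimensional Hilbert space describes $m$ oscillators, or \emph{modes}. A vector $M$ of that Hilbert space labels the coherent state
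\[
\Omega(M)=|M\rangle\langle M|,\qquad |M\rangle=e^{-\|M\|_2^2/2}\bigoplus_{N\geq0}\frac{M^{\otimes N}}{\sqrt{N!}} .
\]
Since $|\langle M|M'\rangle|^2=\exp(-\|M-M'\|_2^2)$, any two random vectors on a common probability space satisfy
\begin{equation}\label{eq.coupling}
\|\E\,\Omega(M)-\E\,\Omega(M')\|_1\leq2\,\E\|M-M'\|_2 .
\end{equation}
A \emph{standard Gaussian} vector or matrix $Z$ has independent circular complex normal entries of variance one. In particular $\E\|Z\|_2^2=d^2$ in $M_d$.

A state is \emph{Gaussian} if all its quadratures are normally distributed. An example is $\E\,\Omega(M)$, whenever the real and imaginary parts of $M$ are jointly normal. For one mode this includes
\[
\tau_\beta^z=\E\,\Omega\big(z+(e^\beta-1)^{-1/2}Z\big)=W(z)\,\tau_\beta\,W(z)^*,\qquad
\tau_\beta=(1-e^{-\beta})\sum_{N\geq0}e^{-\beta N}P_N ,
\]
where $0<\beta\leq\infty$, $W(z)$ is the Weyl operator and $P_N$ projects onto the $N$-th number state. By Williamson's theorem, every Gaussian state is obtained from a product $\bigotimes_j\tau_{\beta_j}$ by a Gaussian unitary. Gaussian states of $m$ modes converge in trace norm if and only if their means and covariances converge.

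A \emph{Gaussian experiment with $m$ modes} is an arbitrary family of such states. No regularity is required of the mean or covariance as functions of the parameter.

\subsection{The two approximating Gaussian experiments}\label{sec.models}

Let $\rho$ have eigenvalues $\mu_i$. In an eigenbasis of $\rho$, define a real linear map $\xi_\rho$ on $M_d$ by
\[
\xi_\rho(Z)_{ij}=
\begin{cases}
\dfrac{\sqrt{\mu_i}}{\sqrt{\mu_i}+\sqrt{\mu_j}}\,(Z-Z^*)_{ij}&\text{if }\mu_i>0,\ \mu_j>0,\\[2mm]
Z_{ij}&\text{if }\mu_i>0,\ \mu_j=0,\\
0&\text{if }\mu_i=0.
\end{cases}
\]

\begin{defin}
For $t>0$ and $Z$ standard Gaussian in $M_d$, let
\[
\Phi^\rho_{n,t}=\E\,\Omega\big(\sqrt{n\rho}+\sqrt t\,\xi_\rho(Z)\big).
\]
This is a Gaussian state of $d^2$ modes. For faithful $\rho$ it is the state \eqref{eq.intro}.
\end{defin}

The second model treats large and small eigenvalues differently. Fix once and for all a smooth function $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Given a scale $a>0$, let
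\[
w(x)=\operatorname{sgn}(x)\,\chi(|x|/a).
\]
We write $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$, and $Y^\pm=(Y\pm Y^*)/2$. For a matrix $A\geq0$ with eigenvalues $a_i$ we define, in an eigenbasis of $A$,
\begin{equation}\label{eq.J}
J_A(Y)_{ij}=w[a_i,a_j]\,Y^+_{ij}+w[a_i,-a_j]\,Y^-_{ij}.
\end{equation}
Evaluating the divided differences shows that
\begin{equation}\label{eq.Jxi}
A\,J_A(Z)=\xi_\rho(Z)\qquad\text{if } A=\sqrt{n\rho},\quad \rho\in\Theta_\delta,\quad a=\sqrt{n\delta}>0.
\end{equation}
For an integer $k\geq d$ we now choose
\begin{equation}\label{eq.parameters}
a=k^{1/8},\qquad t=(\ln k)^{2/3},\qquad \varphi(s)=\frac\pi2\,\chi\Big(\frac{\ln s}{\ln a}-1\Big),\qquad\varphi(0)=0.
\end{equation}
The angle $\varphi$ moves slowly from $0$, for $s\leq a$, to $\pi/2$, for $s\geq a^2$. Put
\[
f_1(x)=x\sin\varphi(|x|),\qquad f_2(x)=x\cos\varphi(|x|).
\]

\begin{defin}
Let $A=\sqrt{n\rho}$ and $A_i=f_i(A)$, so that $A_1^2+A_2^2=n\rho$. With the parameters \eqref{eq.parameters}, and $Z,G$ standard Gaussian in $M_d$ and $M_{d,k}$, let
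\[
\Psi^\rho_{n,k}=\E\,\Omega\big(A_1+\sqrt t\,A_1J_A(Z)\big)\otimes\E\,\Omega\big(A_2G/\sqrt k\big).
\]
This is a Gaussian state of $d(d+k)$ modes.
\end{defin}

The first factor carries the large eigenvalues in its mean. The second is a thermal state which carries the small ones in its covariance.

\subsection{The main theorem}

\begin{thm}\label{main}
Let $d\geq2$.
\begin{enumerate}
\item[(a)] For all $n\geq1$, $0<\delta\leq1$ and $t>0$ there are channels $T_n,S_n$ such that for every $\rho\in\Theta_\delta$
\[
\|T_n(\rho^{\otimes n})-\Phi^\rho_{n,t}\|_1+\|S_n(\Phi^\rho_{n,t})-\rho^{\otimes n}\|_1\leq Cd^2\Big(\frac1t+\frac t{\sqrt{n\delta}}\Big).
\]
For $t=(n\delta)^{1/4}$ the bound is of order $d^2(n\delta)^{-1/4}$.
\item[(b)] For all $n\geq1$ and $k\geq d$ there are channels $T_n,S_n$ such that for every state $\rho$ on $\C^d$
\[
\|T_n(\rho^{\otimes n})-\Psi^\rho_{n,k}\|_1+\|S_n(\Psi^\rho_{n,k})-\rho^{\otimes n}\|_1\leq Cd^2\big((\ln k)^{-2/3}+n^{-1/3}\big).
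\]
\item[(c)] Let $d$ be fixed, $0\leq\delta_n\leq1$ and $m_n\geq d^2$. The sequence $\mathcal Q_n(\Theta_{\delta_n})$ is asymptotically equivalent to some sequence of Gaussian experiments with $m_n$ modes if and only if
\[
m_n+n\delta_n\to\infty .
\]
\end{enumerate}
\end{thm}

In particular, the model of a completely unknown state is asymptotically Gaussian exactly when the number of modes is allowed to diverge.

\subsection{The relation between the global and the local theory}

By restricting part (a) to a small ball we recover Theorem \ref{th.kg}, now for all $\gamma,\gamma'<1/2$.

\begin{cor}\label{cor.local}
Let $\rho_\theta$ and $\Gamma^\theta$ be given by \eqref{eq.chart} and \eqref{eq.locallimit}, and let $0<r_n\to0$. Over the set $\|\theta\|\leq r_n\sqrt n$, the Le Cam distance between $\{\rho_{\theta/\sqrt n}^{\otimes n}\}$ and $\{\Gamma^\theta\}$ is $O(n^{-1/6}+r_n^{1/2})$, with a constant depending on $\rho_0$.
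\end{cor}

The oscillators of the local limit have a fixed covariance and a bounded entropy. Neither property can be kept globally.

\begin{thm}\label{th.nogo}
Let $m$ and $\Theta$ be fixed. Suppose that $\{\Phi_n^\rho:\rho\in\Theta\}$ are Gaussian experiments with $m$ modes, asymptotically equivalent to $\mathcal Q_n(\Theta)$.
\begin{enumerate}
\item[(a)] If $\Theta$ has non-empty interior in the state space, then for all large $n$ the covariance of $\Phi_n^\rho$ is not constant in $\rho$.
\item[(b)] If $\Theta$ contains the unitary orbit of a faithful state with simple spectrum, then the supremum over $\rho$ of the von Neumann entropy of $\Phi_n^\rho$ tends to infinity.
\end{enumerate}
\end{thm}

The proofs of these two statements are in sections \ref{p.local}--\ref{p.entropy}.

\section{Construction of the channels and first steps of the proof}\label{sec.channels}

\subsection{Operations on coherent states}

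We use three standard operations of quantum optics \cite{Weedbrook}.

1) For a complex linear contraction $L$ and a vector $b$, there is a channel with $\Omega(M)\mapsto\Omega(LM+b)$. One applies the second quantisation of the isometry $M\mapsto LM\oplus(\mathbf 1-L^*L)^{1/2}M$, discards the second group of modes and displaces by $b$. We call this \emph{applying the map} $M\mapsto LM+b$. Both $L$ and $b$ may depend measurably on classical data.

2) The heterodyne measurement of $\Omega(M)$ has outcome $M+Z$, with $Z$ standard Gaussian.

3) The amplifier $\mathcal A_g$ of gain $g\geq1$ maps $\Omega(M)$ to $\E\,\Omega(\sqrt g\,M+\sqrt{g-1}\,Z)$. On $m$ modes this displaced thermal state has the eigenvector $|\sqrt gM\rangle$ with eigenvalue $g^{-m}$, so
\begin{equation}\label{eq.amplifier}
\|\mathcal A_g(\Omega(M))-\Omega(\sqrt g\,M)\|_1=2(1-g^{-m})\leq2m(g-1).
\end{equation}

Together they give a measurement which hardly disturbs a coherent state.

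\begin{lem}[gentle measurement]\label{l.gentle}
For $t>0$ there is a channel on $m$ modes, with a classical and a quantum output, which maps every $\Omega(M)$ to within $2m/t$ of $\mathrm{Law}(M+\sqrt tZ)\otimes\Omega(M)$.
\end{lem}

\begin{proof}
Amplify with $g=1+1/t$ and apply the isometry $M\mapsto g^{-1/2}(M,M/\sqrt t)$. By \eqref{eq.amplifier} the result is within $2m/t$ of $\Omega(M)\otimes\Omega(M/\sqrt t)$. Heterodyne the second factor and multiply the outcome by $\sqrt t$.
\end{proof}

\subsection{A Poisson number of copies}

For $\nu>0$ let
\[
\Pi_\nu^\rho=\bigoplus_{N\geq0}e^{-\nu}\frac{\nu^N}{N!}\,\rho^{\otimes N}.
\]
A matrix $M\in M_{d,l}$ can be seen as a vector $|M)\in\C^d\otimes\C^l$ whose first marginal is $MM^*$. Let $\mathcal D$ be the channel which measures the number of particles and traces out the factor $\C^l$ of each of them. Then
\begin{equation}\label{eq.D}
\mathcal D(\Omega(M))=\Pi_\nu^\rho\qquad\text{whenever } MM^*=\nu\rho .
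\end{equation}
Random purification goes in the other direction. We include the short argument of \cite{GML}.

\begin{lem}[\cite{TWZ,GML}]\label{l.purify}
There is a channel $\mathcal P$ with $\mathcal P(\Pi_\nu^\rho)=\E\,\Omega(\sqrt{\nu\rho}\,U)$ for all $\nu$ and $\rho$, where $U$ is Haar distributed on $U(d)$.
\end{lem}

\begin{proof}
The operator $R_N=\E\,|U)(U|^{\otimes N}$ is supported on the symmetric subspace, and its partial trace over the second factors is $\mathbf 1$. Hence $\mathcal P_N(\sigma)=R_N^{1/2}(\sigma\otimes\mathbf 1)R_N^{1/2}$ is a channel into the $N$-particle space. By invariance of the Haar measure, $R_N$ commutes with $X^{\otimes N}\otimes\mathbf 1$ for unitary $X$. The commutator is a polynomial in the entries of $X$, so it vanishes for all $X$. Taking $X=\sqrt\rho$ gives
\[
\mathcal P_N(\rho^{\otimes N})=\E\,|\sqrt\rho\,U)(\sqrt\rho\,U|^{\otimes N}.
\]
Let $\mathcal P=\bigoplus_N\mathcal P_N$. The state $\E\,\Omega(\sqrt{\nu\rho}\,U)$ has no blocks between different particle numbers, since $e^{is}U$ has the law of $U$. Its diagonal blocks are those of $\mathcal P(\Pi_\nu^\rho)$.
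\end{proof}

\begin{lem}\label{l.poisson}
There are channels mapping $\rho^{\otimes n}$ to $\Pi_n^\rho$, and back, with error at most $3d^2n^{-1/3}$ for every $\rho$.
\end{lem}

\begin{proof}
Let $g=1+n^{-1/3}$. By \eqref{eq.amplifier} and \eqref{eq.D}, the channel $\mathcal C=\mathcal D\mathcal A_g\mathcal P$ maps $\Pi_\nu^\rho$ to within $2d^2n^{-1/3}$ of $\Pi_{g\nu}^\rho$.

Given $\rho^{\otimes n}$, draw a Poisson number $N$ with mean $n/g$, keep $N$ copies and apply $\mathcal C$. Given $\Pi_n^\rho$, apply $\mathcal C$ and keep $n$ copies. In both cases we output a fixed state if there are too few copies. By Chebyshev's inequality, the Poisson probability of this event is at most $g/(n(g-1)^2)\leq2n^{-1/3}$. The total error is at most $(2d^2+4)n^{-1/3}$.
\end{proof}

\subsection{Description of $T_n$}

For a smooth odd function $f$ and a matrix with singular value decomposition $X=\sum_is_iu_iv_i^*$, let $f^\diamond(X)=\sum_if(s_i)u_iv_i^*$. For unitaries $U,U'$ we have
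\begin{equation}\label{eq.equivariance}
f^\diamond(UXU')=Uf^\diamond(X)U',\qquad f^\diamond(X^*)=f^\diamond(X)^* .
\end{equation}
The contraction $w^\diamond(X)$ is a smoothed version of the unitary polar factor of $X$.

For part (a) of the main theorem we take $a=\sqrt{n\delta}$. The channel $T_n$ has three stages.
\begin{enumerate}
\item[I.] Pass from $\rho^{\otimes n}$ to $\Pi_n^\rho$ by Lemma \ref{l.poisson}, and apply $\mathcal P$.
\item[II.] Perform the gentle measurement with parameter $t$. Call the outcome $X\in M_d$.
\item[III.] Apply the map $M\mapsto M\,w^\diamond(X)^*$, and forget $X$.
\end{enumerate}

For part (b) we take the parameters \eqref{eq.parameters}. Before stage III we would like to split the amplitude by the non-linear map $F=(f_1^\diamond,f_2^\diamond):M_d\to M_d\oplus M_d$. We use an affine substitute near the outcome $X$. Let $P_s$ and $P'_s$ be the spectral projections of $(XX^*)^{1/2}$ and $(X^*X)^{1/2}$, and set
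\[
L_X(Y)=\sum_{s,s'}\Big(\sin\varphi(s\vee s')\,P_sYP'_{s'}\,,\ \cos\varphi(s\vee s')\,P_sYP'_{s'}\Big),
\]
where $s\vee s'=\max\{s,s'\}$. This is a complex linear isometry. Stage III is replaced by the following.
\begin{enumerate}
\item[III$'$.] Apply the map $M\mapsto(M_1,M_2)=F(X)+L_X(M-X)$. Draw $\Lambda$ uniformly from the matrices in $M_{d,k}$ with $\Lambda\Lambda^*=\mathbf 1$. Apply the contraction $(M_1,M_2)\mapsto(M_1w^\diamond(X)^*,M_2\Lambda)$, and forget $X$ and $\Lambda$.
\end{enumerate}

\section{Main steps of the proof}\label{sec.steps}

\subsection{The error of $T_n$}

Thanks to \eqref{eq.coupling}, the remaining estimates concern matrices only. The first says that the residual rotation left by stage III is almost linear in the measurement noise. It also says that this linear approximation stays close to the orbit, which will be needed for $S_n$.

\begin{lem}\label{l.gauge}
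Let $a>0$ and $A\geq0$. Let $B=b(A)A$, where $b$ takes values in $[0,1]$ and vanishes on $[0,a)$. For every $Y\in M_d$,
\begin{equation}\label{eq.gauge1}
\|B\,w^\diamond(A+Y)-B-BJ_A(Y)\|_2\leq C\|Y\|_2^2/a .
\end{equation}
Moreover there is a matrix $K=-K^*$, depending real linearly on $Y$, such that
\begin{equation}\label{eq.gauge2}
\|Be^K-B-BJ_A(Y)\|_2\leq C\|Y\|_2^2/a .
\end{equation}
\end{lem}

The second lemma justifies the affine substitute for $F$. This is where the slow variation of $\varphi$ is used.

\begin{lem}\label{l.split}
With the parameters \eqref{eq.parameters}, for all $X,Y\in M_d$,
\[
\|F(X+Y)-F(X)-L_X(Y)\|_2\leq C\Big(\frac{\|Y\|_2}{\ln k}+\frac{\|Y\|_2^2}{a}\Big).
\]
\end{lem}

Let $A=\sqrt{n\rho}$. By Lemmas \ref{l.gentle}--\ref{l.poisson}, up to an error
\begin{equation}\label{eq.firsterror}
3d^2n^{-1/3}+2d^2/t ,
\end{equation}
stages I and II produce the outcome $X=AU+\sqrt tZ$ and the state $\Omega(AU)$, averaged over a Haar unitary $U$ and an independent standard Gaussian $Z$. By \eqref{eq.equivariance},
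\begin{equation}\label{eq.cancel}
U\,w^\diamond(X)^*=w^\diamond(UX^*)=w^\diamond(A+Y),\qquad Y=\sqrt t\,UZ^* .
\end{equation}
The matrix $Y$ has the law of $\sqrt tZ$, so the unknown rotation has dropped out.

\emph{Part (a).} Stage III yields $\E\,\Omega(A\,w^\diamond(A+Y))$. For $\rho\in\Theta_\delta$ we may take $B=A$ in Lemma \ref{l.gauge}. By \eqref{eq.gauge1}, \eqref{eq.Jxi} and \eqref{eq.coupling}, this state is within $Cd^2t/\sqrt{n\delta}$ of $\Phi^\rho_{n,t}$. Since $n^{-1/3}\leq n^{-1/4}\leq1/t+t/\sqrt{n\delta}$, adding \eqref{eq.firsterror} gives the required bound.

\emph{Part (b).} By Lemma \ref{l.split} and \eqref{eq.coupling}, we may replace $(M_1,M_2)$ in stage III$'$ by $F(AU)=(A_1U,A_2U)$ at a cost $C(d\sqrt t/\ln k+d^2t/a)$. The matrix $U\Lambda$ has the law of $\Lambda$ and is independent of $(U,Z)$. By \eqref{eq.cancel} the output is then
\[
\E\,\Omega\big(A_1w^\diamond(A+Y)\big)\otimes\E\,\Omega(A_2\Lambda).
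\]
By \eqref{eq.gauge1} with $B=A_1$, the first factor is within $Cd^2t/a$ of the first factor of $\Psi^\rho_{n,k}$. For the second we use the coupling $G=(GG^*)^{1/2}\Lambda$. We have
\[
\|G/\sqrt k-\Lambda\|_2=\|(GG^*/k)^{1/2}-\mathbf 1\|_2\leq\|GG^*/k-\mathbf 1\|_2 ,
\]
and the right side has mean square $d^2/k$. As $\|A_2\|\leq a^2=k^{1/4}$, it follows that
\begin{equation}\label{eq.thermal}
\|\E\,\Omega(A_2\Lambda)-\E\,\Omega(A_2G/\sqrt k)\|_1\leq2d\,k^{-1/4}.
\end{equation}
The total error is at most
\[
Cd^2\Big(n^{-1/3}+\frac1t+\frac{\sqrt t}{\ln k}+\frac t{k^{1/8}}+k^{-1/4}\Big)\leq Cd^2\big(n^{-1/3}+(\ln k)^{-2/3}\big).
\]

\subsection{Definition of $S_n$ and its error}

In both parts, $S_n$ is the channel $\mathcal D$ followed by the channel from $\Pi_n^\rho$ to $\rho^{\otimes n}$ of Lemma \ref{l.poisson}.

In part (a), \eqref{eq.gauge2} and \eqref{eq.Jxi} show that $\Phi^\rho_{n,t}$ is within $Cd^2t/a$ of $\E\,\Omega(M)$ with $M=Ae^K$. In part (b), \eqref{eq.gauge2} and \eqref{eq.thermal} show that $\Psi^\rho_{n,k}$ is within $Cd^2t/a+2dk^{-1/4}$ of $\E\,\Omega(M)$ with
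\[
M=(A_1e^K,\ A_2\Lambda)\in M_{d,d+k}.
\]
In either case $MM^*=n\rho$ for every realisation. By \eqref{eq.D}, the channel $\mathcal D$ maps $\E\,\Omega(M)$ exactly to $\Pi_n^\rho$. Adding the error of Lemma \ref{l.poisson} completes the proof of (a) and (b).

\subsection{Why the condition on the number of modes is exact}

Suppose that $m_n+n\delta_n\to\infty$. For each large $n$, use part (a) if $n\delta_n\geq m_n$, and part (b) with $k=\lfloor m_n/d\rfloor-d$ otherwise. Leave the unused modes in the vacuum. The error tends to zero.

For the converse, two commuting states are enough. Let
\[
\rho_n(x)=\diag\Big(\frac xn,\frac{1-x/n}{d-1},\dots,\frac{1-x/n}{d-1}\Big).
\]
In the limit, $n$ copies of this state amount to a Poisson variable with mean $x$. The next lemma says that finitely many modes cannot imitate it, however large their squeezing or temperature.

\begin{lem}\label{l.converse}
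Fix $\lambda>0$ and $m$. There is no subsequence along which the pair $(\rho_n(2\lambda)^{\otimes n},\rho_n(\lambda)^{\otimes n})$ is asymptotically equivalent to a pair of Gaussian states of $m$ modes.
\end{lem}

If $m_n+n\delta_n$ does not tend to infinity, then $m_n=m$ and $n\delta_n\leq\lambda$ along a subsequence, for some $m$ and $\lambda>0$. Both $\rho_n(2\lambda)$ and $\rho_n(\lambda)$ eventually belong to $\Theta_{\delta_n}$, so the lemma proves (c). \qed

\begin{remark}
Part (c) remains true if the Gaussian model may also contain classical variables with a density, each counted as one mode. Such a variable $x$ can be stored as $\Omega(\kappa x)$, which keeps the joint state Gaussian. Heterodyning returns $x$ with a noise of size $1/\kappa$. For two given states, the effect of this noise vanishes in norm as $\kappa\to\infty$, so Lemma \ref{l.converse} still applies.
\end{remark}

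\section{Technical proofs}\label{sec.technical}

\subsection{Tools from matrix analysis}

Let $f$ be smooth, and let $H=\diag(x_i)$ and $Y$ be selfadjoint. The Daleckii--Krein formulas \cite{Bhatia} read
\[
[Df(H)Y]_{ij}=f[x_i,x_j]Y_{ij},\qquad [D^2f(H)(Y,Y)]_{ij}=2\sum_lf[x_i,x_l,x_j]Y_{il}Y_{lj}.
\]
First divided differences are bounded by $\|f'\|_\infty$, and second ones by $\|f''\|_\infty/2$. Hence, for all selfadjoint $H$ and $Y$,
\begin{equation}\label{eq.taylor}
\begin{gathered}
\|Df(H)Y\|_2\leq\|f'\|_\infty\|Y\|_2,\qquad \|f(H+Y)-f(H)\|_2\leq\|f'\|_\infty\|Y\|_2,\\
\|f(H+Y)-f(H)-Df(H)Y\|_2\leq\tfrac12\|f''\|_\infty\|Y\|_2^2 .
\end{gathered}
\end{equation}

For $X\in M_d$ let $\widehat X=\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$, so that $\|\widehat X\|_2=\sqrt2\|X\|_2$. If $f$ is odd then $f(\widehat X)=\widehat{f^\diamond(X)}$. For $X=\diag(s_i)\geq0$, the matrix $\widehat X$ has eigenvectors $(e_i,\pm e_i)/\sqrt2$ with eigenvalues $\pm s_i$. The first Daleckii--Krein formula then gives
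\begin{equation}\label{eq.derivative}
[Df^\diamond(X)Y]_{ij}=f[s_i,s_j]\,Y^+_{ij}+f[s_i,-s_j]\,Y^-_{ij}.
\end{equation}
In particular $J_A=Dw^\diamond(A)$.

\subsection{Proof of Lemma \ref{l.gauge} on flattening the orbit}

Let $v(x)=xw(x)$. Then $|w|\leq1$, $|v'|\leq C$ and $|w'|+|v''|\leq C/a$. By \eqref{eq.taylor},
\begin{align*}
\widehat A\,w(\widehat A+\widehat Y)&=v(\widehat A+\widehat Y)-\widehat Y\,w(\widehat A+\widehat Y)\\
&=v(\widehat A)+\big\{Dv(\widehat A)\widehat Y-\widehat Y\,w(\widehat A)\big\}+R,\qquad\|R\|_2\leq C\|Y\|_2^2/a.
\end{align*}
The term in braces is therefore the derivative of the left side at $Y=0$, and its norm is at most $C\|Y\|_2$. The lower right block of the left side is $A\,w^\diamond(A+Y)$. Thus
\[
\|A\,w^\diamond(A+Y)-A\,w(A)-AJ_A(Y)\|_2\leq C\|Y\|_2^2/a,\qquad\|AJ_A(Y)\|_2\leq C\|Y\|_2 .
\]
Multiplying on the left by the contraction $b(A)$ and using $Bw(A)=B$, we get \eqref{eq.gauge1}.

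Let $P$ be the spectral projection of $A$ for $[a,\infty)$, so that $B=BP$, and write $J=J_A(Y)$. For $a_i,a_j\geq a$ we have $w[a_i,a_j]=0$, so $PJP$ is anti-selfadjoint by \eqref{eq.J}. The same is then true of
\[
K=PJ-(\mathbf 1-P)J^*P .
\]
We have $BK=BJ$, hence $\|BK\|_2\leq C\|Y\|_2$. Also $\|K\|\leq2\|J\|_2\leq C\|Y\|_2/a$. The inequality $|e^{iy}-1-iy|\leq y^2/2$ now gives
\[
\|B(e^K-\mathbf 1-K)\|_2\leq\tfrac12\|BK\|_2\,\|K\|\leq C\|Y\|_2^2/a,
\]
which is \eqref{eq.gauge2}. \qed

\subsection{Proof of Lemma \ref{l.split} on separating the small eigenvalues}

Let $c$ be either $\sin\varphi$ or $\cos\varphi$, let $f(x)=x\,c(|x|)$, and put $\epsilon=1/\ln k$. The derivatives of $c$ vanish on $[0,a]$ and satisfy $|c'(s)|\leq C\epsilon/s$ and $|c''(s)|\leq C/s^2$. Hence $\|f''\|_\infty\leq C/a$, and \eqref{eq.taylor} gives
\[
\|F(X+Y)-F(X)-DF(X)Y\|_2\leq C\|Y\|_2^2/a .
\]
It remains to compare $DF(X)$ with $L_X$. Both are equivariant under left and right multiplication by unitaries, so we may assume that $X=\diag(s_i)\geq0$. For $s>s'\geq0$,
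\[
f[s,\pm s']=c(s)\pm\frac{s'\,(c(s)-c(s'))}{s\mp s'},\qquad s'\,|c(s)-c(s')|\leq C\epsilon\,(s-s').
\]
Since $f$ is odd, both $f[s,s']$ and $f[s,-s']$ are symmetric in $(s,s')$, and they are continuous. Thus both coefficients in \eqref{eq.derivative} are within $C\epsilon$ of $c(s_i\vee s_j)$. As $Y^++Y^-=Y$, we obtain $\|DF(X)Y-L_X(Y)\|_2\leq C\epsilon\|Y\|_2$. \qed

\subsection{Proof of Lemma \ref{l.converse} on the Poisson pair}

Suppose that Gaussian pairs $(\Phi_n,\Phi_n')$ with this property exist. We pass to subsequences without changing notation. By replacing infinite inverse temperatures with large finite ones, we may assume that the states are faithful. Lemma \ref{l.Qs} gives, for $0<s<1$,
\begin{equation}\label{eq.poissonlimit}
\lim_nQ_s(\Phi_n,\Phi_n')=\lim_nQ_s(\rho_n(2\lambda),\rho_n(\lambda))^n=e^{\lambda q(s)},\qquad q(s)=2^s-1-s .
\end{equation}
Let $\Phi_n^0,\Phi_n'^0$ be the centred states with the same covariances. We show that they merge in the limit, and that a pure shift cannot produce \eqref{eq.poissonlimit}.

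\emph{Step 1: the centred pair is also of Poisson type.} A balanced beam splitter turns $\Phi_n\otimes\Phi_n$ into $\Phi_n^+\otimes\Phi_n^0$, where $\Phi_n^+$ has its mean multiplied by $\sqrt2$. The same holds for $\Phi_n'$, so
\[
Q_s(\Phi_n,\Phi_n')^2=Q_s(\Phi_n^+,\Phi_n'^+)\,Q_s(\Phi_n^0,\Phi_n'^0).
\]
Following \cite{NS}, to faithful states $\sigma,\sigma'$ with eigenvalues $p_i,p_j'$ and eigenvectors $e_i,e_j'$ we associate the measure $\nu$ which puts mass $p_j'|\langle e_i|e_j'\rangle|^2$ at $\ln(p_i/p_j')$. Then
\[
Q_s(\sigma,\sigma')=\int e^{sx}\,d\nu,\qquad\int d\nu=\int e^x\,d\nu=1 .
\]
Along a subsequence, the measures of the two pairs above converge vaguely to measures $\nu^+$ and $\nu^0$, for which the last two integrals are at most one. The integrals of $e^{sx}$ converge for $0<s<1$, because $e^{sx}/(1+e^x)$ vanishes at infinity.

By \eqref{eq.poissonlimit} and the uniqueness of Laplace transforms, $\nu^+*\nu^0$ is the law of $N\ln2-2\lambda$, with $N$ Poisson of mean $2\lambda$. This law integrates both $1$ and $e^x$ to one, so the same is true of $\nu^+$ and $\nu^0$. Raikov's theorem \cite{Lukacs} states that a convolution factor of a Poisson law is a translate of a Poisson law, possibly degenerate. The translation is fixed by $\int e^xd\nu^0=1$. Hence, for some $c\geq0$,
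\[
\lim_nQ_s(\Phi_n^0,\Phi_n'^0)=e^{cq(s)} .
\]

\emph{Step 2: $c=0$.} We compute $Q_s$ as in \cite{PL}. Let $\beta_j,\beta_j'$ be the inverse temperatures of the two centred states, and put $x_j=e^{-s\beta_j}$ and $x_{m+j}=e^{-(1-s)\beta_j'}$ for $j\leq m$. We have
\[
(\tau_\beta)^s=\frac{(1-e^{-\beta})^s}{1-e^{-s\beta}}\,\tau_{s\beta},
\]
and $\tau_\beta$ has covariance $\frac12\coth(\beta/2)\mathbf 1$. Two centred Gaussian states with covariances $V,V'$ have overlap $\det(V+V')^{-1/2}$. Therefore
\[
g_n(s):=Q_s(\Phi_n^0,\Phi_n'^0)^{-2}=e^{\kappa s+\kappa'}\prod_{j=1}^{2m}(1-x_j)^2\,\det\Big(\sum_{j=1}^{2m}\frac{1+x_j}{2(1-x_j)}\,E_j\Big),
\]
where the numbers $\kappa,\kappa'$ and the rank two matrices $E_j$ do not depend on $s$. The determinant has degree at most two in the coefficient of each $E_j$. So $g_n(s)e^{-\kappa s}$ is a polynomial of degree at most two in each $x_j$, and $g_n$ is a linear combination of at most $9^m$ exponential functions of $s$.

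It follows that every matrix $[g_n(s_i+s_j')]$ with $s_i,s_j'\in(0,1/2)$ has rank at most $9^m$. This property passes to the limit $g=e^{-2cq}$. The translates $g(\cdot+s')$ with $0<s'<1/2$ therefore span a finite dimensional space of functions on $(0,1/2)$. This space contains their derivatives, so $g$ solves a non-trivial linear differential equation with constant coefficients. Being entire, it satisfies a bound $|g(s)|\leq c_1e^{c_2|s|}$ on $\C$. But for real $x$,
\[
|g(x+i\pi/\ln2)|=\exp\big(2c(2^x+1+x)\big),
\]
which forces $c=0$.

\emph{Step 3: conclusion.} For any two states,
\[
\|\sigma-\sigma'\|_1\leq2\|\sqrt\sigma-\sqrt{\sigma'}\|_2=2\big(2-2Q_{1/2}(\sigma,\sigma')\big)^{1/2}.
\]
Hence $\|\Phi_n^0-\Phi_n'^0\|_1\to0$, and $\Phi_n'$ is within $o(1)$ of a displaced copy of $\Phi_n$. A Gaussian state and a displaced copy of it are exchanged by a unitary, the reflection of phase space about the midpoint of their means. So $Q_s(\Phi_n,\Phi_n')-Q_{1-s}(\Phi_n,\Phi_n')\to0$. By \eqref{eq.poissonlimit} this means $q(s)=q(1-s)$ on $(0,1)$, which is false since $q''$ is strictly increasing. \qed

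\subsection{Proof of Corollary \ref{cor.local} on the local limit}\label{p.local}

Here constants may depend on $\rho_0$. Put $r=r_n$ and $t=\min\{n^{1/3},1/r\}$. Each step below has an error $O(t^{-1/2}+t/\sqrt n+r\sqrt t)$ in both directions, and this is $O(n^{-1/6}+r^{1/2})$.

\emph{Freezing the covariance.} Apply Theorem \ref{main}(a) with $\delta=\mu_d/2$. The map $\xi_\rho$ depends smoothly on the faithful state $\rho$, as is clear from \eqref{eq.intro}. By \eqref{eq.coupling} we may replace it by $\xi=\xi_{\rho_0}$ at a cost $O(r\sqrt t)$. After a fixed displacement we obtain
\[
\E\,\Omega\big(h_n(\theta)+\sqrt t\,\xi(Z)\big),\qquad h_n(\theta)=\sqrt n\big(\sqrt{\rho_{\theta/\sqrt n}}-\sqrt{\rho_0}\big).
\]

\emph{Linearising the mean.} The linear part of $h_n(\theta)$ is the selfadjoint matrix $h(\theta)$ with entries
\[
h_{ii}=\frac{u_i}{2\sqrt{\mu_i}},\qquad h_{ji}=\frac{\sqrt{\mu_i-\mu_j}}{\sqrt{\mu_i}+\sqrt{\mu_j}}\,\zeta_{ij}\quad(i<j).
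\]
The map $h$ is injective and $h_n-h$ is $O(r)$-Lipschitz on the parameter set. For large $n$, the rule $\ell(h_n(\theta))=h(\theta)-h_n(\theta)$ thus defines an $O(r)$-Lipschitz map. We extend it to $M_d$ with a Lipschitz constant of the same order. Perform the gentle measurement and displace by $\ell(X)$. Since $\E\|X-h_n(\theta)\|_2=O(\sqrt t)$, the result is within $O(1/t+r\sqrt t)$ of
\begin{equation}\label{eq.shift}
\E\,\Omega\big(h(\theta)+\sqrt t\,\xi(Z)\big).
\end{equation}
The reverse channel is obtained by exchanging $h$ and $h_n$. The state \eqref{eq.shift} is a product over the diagonal entries and the pairs of entries $\{ij,ji\}$, which we treat separately.

\emph{Diagonal modes.} In the mode $ii$, the real part of the annihilation operator has law $N(h_{ii},1/4)$. The imaginary part is centred, uncorrelated with it, and has variance $v=1/4+t/2$. In one direction we measure the real part. In the other, given the outcome $x$, we prepare the pure Gaussian state with mean $x$ and variances $1/(16v)$ and $v$. This returns the original state up to a random displacement of variance $1/(16v)$, so the error is $O(t^{-1/2})$.

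After rescaling, the outcomes are independent variables $y_i\sim N(u_i,\mu_i)$ for $i\leq d$. Their sum $\bar y$ has law $N(0,1)$ for all $\theta$. It is independent of $(y_i-\mu_i\bar y)_{i<d}$, which has law $N(u,V_\mu)$. This gives the classical factor of $\Gamma^\theta$.

\emph{Off-diagonal modes.} Fix $i<j$, and write $p=\sqrt{\mu_i}$, $q=\sqrt{\mu_j}$, $\zeta=\zeta_{ij}$ and $\beta=\beta_{ij}$. From the annihilation operators $\mathbf a_{ij},\mathbf a_{ji}$ we form two new commuting modes
\[
\mathbf b=\frac{p\,\mathbf a_{ji}+q\,\mathbf a_{ij}^*}{\sqrt{p^2-q^2}},\qquad
\mathbf c=\frac{p\,\mathbf a_{ij}+q\,\mathbf a_{ji}^*}{\sqrt{p^2-q^2}} .
\]
In the state $\Omega(h(\theta))$ they have means $\zeta$ and $\bar\zeta$. The marginal of $\mathbf b$ is $\tau_\beta^\zeta$, since its thermal occupation number is $q^2/(p^2-q^2)$. The noise has the form $\xi_{ij}=p\kappa$, $\xi_{ji}=-q\bar\kappa$, with $\kappa=(Z-Z^*)_{ij}/(p+q)$. It leaves $\mathbf b$ untouched and displaces $\mathbf c$ by a circular normal variable of variance $t'+1:=2t(p-q)/(p+q)$.

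Adding this noise is the same channel as heterodyning $\mathbf c$ and, on outcome $x$, preparing $\E\,\Omega(x+\sqrt{t'}Z)$. We have $\E|x-\bar\zeta|=O(1)$, and the laws of $x+\sqrt{t'}Z$ and $\bar\zeta+\sqrt{t'}Z$ differ by $O(|x-\bar\zeta|/\sqrt t)$ in total variation. The state of the two modes is therefore within $O(t^{-1/2})$ of
\begin{equation}\label{eq.product}
\tau_\beta^\zeta\otimes\E\,\Omega(\bar\zeta+\sqrt{t'}Z).
\end{equation}
Discarding $\mathbf c$ gives $\tau_\beta^\zeta$. Conversely, $\tau_\beta^\zeta$ is a mixture of states $\Omega(y)$ with $\E|y-\zeta|=O(1)$. Measure it gently with parameter $t'$, and prepare $\mathbf c$ in the state $\Omega(\bar X)$. By the same total variation bound, the result is within $O(t^{-1/2})$ of \eqref{eq.product}. \qed

\subsection{Proof of Theorem \ref{th.nogo}(a) on the covariance}

The formula for $(\tau_\beta)^s$ above and the overlap of two displaced thermal states give
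\[
-\ln Q_s(\tau_\beta,\tau_\beta^z)=|z|^2\tanh(\beta/4)\,H_\beta(s),\qquad
H_\beta(s)=\frac{\cosh(\beta/2)-\cosh(\beta(s-\frac12))}{\cosh(\beta/2)-1}.
\]
For $0<s<1$ this function extends continuously to $\beta\in[0,\infty]$, with $H_0(s)=4s(1-s)$ and $H_\infty(s)=1$. In all cases $H_\beta(1/2)=1$.

Suppose that along a subsequence the covariance does not depend on $\rho$. Let $\beta_{n,1},\dots,\beta_{n,m}$ be its inverse temperatures. We may assume that $\beta_{n,j}\to\beta_j\in[0,\infty]$. Choose $\rho_0$ in the interior of $\Theta$, faithful and with simple spectrum, such that $\beta=\ln(\mu_1/\mu_2)$ is none of the $\beta_j$.

Consider the two states $\rho_0$ and $\rho_{\theta/\sqrt n}$, where $\zeta_{12}=1$ and all other coordinates of $\theta$ vanish. For the corresponding Gaussian pair we have $-\ln Q_s=\sum_jc_{n,j}H_{\beta_{n,j}}(s)$ with $c_{n,j}\geq0$. By Corollary \ref{cor.local} and Lemma \ref{l.Qs}, this converges to $\tanh(\beta/4)H_\beta(s)$. Taking $s=1/2$ shows that the $c_{n,j}$ are bounded. Hence $H_\beta$ is a linear combination of the $H_{\beta_j}$. This is impossible, because $e^{\beta s}$ is linearly independent of polynomials and of exponentials with other exponents. \qed

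\subsection{Proof of Theorem \ref{th.nogo}(b) on the topological obstruction}\label{p.entropy}

By Williamson's theorem, the largest eigenvalue of a Gaussian state $\Phi$ is simple and its eigenprojection $\psi(\Phi)$ is a pure Gaussian state. By simplicity, $\psi(\Phi)$ depends continuously on $\Phi$. We shall compute the phase of the Bargmann invariant $\Tr(\psi_1\psi_2\psi_3)$ \cite{Bargmann} on small triangles, and add these phases over a sphere.

\begin{lem}\label{l.rigid}
Let $0<\beta<\infty$, $z_1=0$, $z_2\neq0$ and $z_3\in\C$. If the Gaussian states $(\Phi_i)_{i\leq3}$ are at Le Cam distance zero from $(\tau_\beta^{z_i})_{i\leq3}$, then there is an isometry $I$ with $\psi(\Phi_i)=I\,\Omega(z_i)I^*$ for $i\leq3$.
\end{lem}

\begin{proof}
Take channels whose errors tend to zero. Along a subsequence they converge pointwise in the weak$^*$ topology of the trace class, seen as the dual of the compact operators. The limits are completely positive, do not increase the trace, and map the given states exactly. Sending the missing trace to a fixed state, we obtain channels with $T(\tau_\beta^{z_i})=\Phi_i$ and $S(\Phi_i)=\tau_\beta^{z_i}$.

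By Petz's sufficiency theorem \cite{Petz88,JP}, if a channel fixes two faithful states $\sigma,\sigma'$, then its dual fixes the unitaries $\sigma'^{\,is}\sigma^{-is}$ for all real $s$. Applied to $ST$, this shows that the dual of $ST$ fixes the Weyl operators $W=W(z_2(1-e^{-i\beta s}))$. The Kraus operators $E_l$ of $ST$ then satisfy
\[
\sum_l[W,E_l]^*[W,E_l]=2\cdot\mathbf 1-(ST)^*(W^*)\,W-W^*\,(ST)^*(W)=0 .
\]
The points $z_2(1-e^{-i\beta s})$ form a circle, which generates $\C$ as an additive group. So every $E_l$ commutes with all Weyl operators and is a scalar.

Thus, if $T_l$ and $S_j$ are Kraus operators of $T$ and $S$, all products $S_jT_l$ are scalars. So is $T_l^*T_{l'}=\sum_j(S_jT_l)^*S_jT_{l'}$. These scalars form a positive matrix of trace one. Diagonalising it, we get
\[
T(\sigma)=\sum_l\omega_l\,I_l\,\sigma I_l^*,\qquad\omega_1\geq\omega_2\geq\dots,
\]
where the $I_l$ are isometries with orthogonal ranges. Hence $I_1|z_i\rangle$ is an eigenvector of $\Phi_i$ for its largest eigenvalue.
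\end{proof}

\emph{The phase of a triple.} Pure Gaussian states of $m$ modes have wave functions proportional to $\exp(-x^TBx+b^Tx)$, with $B$ complex symmetric, $\operatorname{Re}B>0$ and $b\in\C^m$. The parameter set is convex, and the inner product of two such functions is a Gaussian integral which never vanishes. It therefore has a unique continuous argument $\vartheta(\psi,\psi')$ with $\vartheta(\psi,\psi)=0$. By uniqueness $\vartheta$ is antisymmetric. Let
\[
\alpha(\psi_1,\psi_2,\psi_3)=\vartheta(\psi_1,\psi_2)+\vartheta(\psi_2,\psi_3)+\vartheta(\psi_3,\psi_1).
\]
This is the only continuous argument of $\Tr(\psi_1\psi_2\psi_3)$ which vanishes when the three states coincide. It is therefore invariant under Gaussian unitaries, and these act transitively on pure Gaussian states. By continuity at the vacuum, there is $0<c<1/2$, depending only on $m$, such that
\begin{equation}\label{eq.smallphase}
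|\alpha(\psi_1,\psi_2,\psi_3)|<\pi\qquad\text{whenever }\|\psi_i-\psi_1\|_1\leq2c\text{ for }i=2,3 .
\end{equation}

\emph{A triangulated sphere.} Suppose that the entropies are bounded along a subsequence. Let $\rho_0$ be the diagonal state of the orbit, with decreasing eigenvalues. Let $\Sigma\subset\Theta$ be its orbit under the group $SU(2)$ acting on the first two basis vectors. This is a round two-sphere. It has the chart $z\mapsto\rho(z)$ given by \eqref{eq.chart} with $\zeta_{12}=z$ and all other coordinates zero, and we orient it by this chart.

Cut each face of an inscribed regular octahedron into $N^2$ equal triangles, where $N$ is the integer part of a large multiple of $\sqrt n$, and project radially. For large $n$, every positively oriented triangle is then an $SU(2)$ image of a triple $(\rho(z_i/\sqrt n))_{i\leq3}$ with
\begin{equation}\label{eq.triangle}
z_1=0,\qquad|z_2|,|z_3|\leq c,\qquad\operatorname{Im}(\bar z_2z_3)\geq c',
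\end{equation}
where $c'>0$ does not depend on $n$ or on the triangle.

Attach to each vertex $\rho$ the pure state $\psi(\Phi_n^\rho)$. Every edge belongs to two triangles, with opposite directions, so the sum of $\alpha$ over all triangles is zero. For each $n$ we can therefore choose a triangle with $\alpha\leq0$. Let $\Phi_{n,i}$ be the Gaussian states at its vertices.

\emph{Passing to the limit.} Along a subsequence, the coordinates of the chosen triangles converge to points $z_i$ which satisfy \eqref{eq.triangle}. By Corollary \ref{cor.local}, the triples $(\Phi_{n,i})$ converge in Le Cam distance to $(\tau_\beta^{z_i})$, where $\beta=\ln(\mu_1/\mu_2)$. In particular, by \eqref{eq.coupling},
\begin{equation}\label{eq.close}
\|\Phi_{n,i}-\Phi_{n,1}\|_1\leq2c+o(1).
\end{equation}
Apply to all three states a Gaussian unitary which turns $\Phi_{n,1}$ into a product of thermal states. This changes neither $\alpha$ nor the Le Cam distance. The entropy bound now shows that the covariance of $\Phi_{n,1}$ is bounded.

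The means and covariances of $\Phi_{n,2}$ and $\Phi_{n,3}$ are bounded as well. Otherwise there would be normalised quadratures whose laws escape to infinity in one of these states while remaining tight in $\Phi_{n,1}$. The trace distance would tend to $2$ along a subsequence, contrary to \eqref{eq.close}.

We may thus assume that $\Phi_{n,i}$ converges in trace norm to a Gaussian state $\Phi_i$. Put $\psi_i=\psi(\Phi_i)$. By continuity, $\alpha(\psi_1,\psi_2,\psi_3)\leq0$. On the other hand, Lemma \ref{l.rigid} applies to $(\Phi_i)$. It gives $\|\psi_i-\psi_1\|_1\leq2c$ and
\[
\alpha(\psi_1,\psi_2,\psi_3)\equiv\arg\big(\langle0|z_2\rangle\langle z_2|z_3\rangle\langle z_3|0\rangle\big)\equiv\operatorname{Im}(\bar z_2z_3)\pmod{2\pi}.
\]
Since $c'\leq\operatorname{Im}(\bar z_2z_3)\leq c^2<\pi$, the bound \eqref{eq.smallphase} implies that $\alpha(\psi_1,\psi_2,\psi_3)\geq c'>0$. This contradiction proves the theorem. \qed

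\end{document}
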